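# Nonparametric conditional efficiency measures: optimal rates, limit distributions and adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong, Park and Simar (2006) found the limit distributions of the conditional FDH and DEA estimators for bandwidths that make the localization bias negligible. We embed both estimators in a family of linear programs that are polynomial of degree $k$ in the $r$ environmental variables. We work at a fixed production unit, under two-sided bounds on the probability mass near the frontier and, for DEA, on its curvature. With $p$ inputs and $q$ outputs, put $\gamma=p+q$ for FDH and $\gamma=(p+q+1)/2$ for DEA.

If the frontier has smoothness $s_j\le k+1$ in the $j$-th environmental variable, the new estimators converge in probability at the minimax rate $n^{-1/(\gamma+\sum 1/s_j)}$. Under further continuity conditions we obtain their limit distributions without undersmoothing; with $s\le k+1$ continuous derivatives the rate is $n^{-1/(\gamma+r/s)}$. A data-driven version, which uses the constant in the two-sided bounds but not the $s_j$, attains the minimax rate with $n$ replaced by $n/\log\log n$. This loss is unavoidable when the smoothness ranges over an interval.

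**Keywords** Conditional frontier, conditional DEA, conditional FDH, asymptotic distribution, minimax rate, bandwidth selection

## Introduction

A producer should be compared with what is attainable in its own environment. The conditional efficiency scores of Cazals, Florens and Simar (2002) and Daraio and Simar (2005, 2007) formalize this idea. They are estimated by applying FDH or DEA to the units whose environment lies in a window of width $h$. Jeong, Park and Simar (2006), hereafter JPS, derived the limit distributions of these estimators at the rate $(nh^r)^{-1/\gamma}$. They assumed that the bias caused by the window is of smaller order, and they left the choice of $h$ open.

When the environment has a first-order effect on the score, that bias is of order $h$. The JPS theorems then concern rates slower than $n^{-1/(\gamma+r)}$, however smooth the frontier is. This paper removes the restriction and determines the best possible rate. Under the mass and curvature bounds of Assumptions 1 and 2 below, we prove the following.

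1. For smoothness $s_1,\dots,s_r$, polynomial versions of conditional FDH and DEA of sufficiently high degree converge at the rate $n^{-1/(\gamma+\sum 1/s_j)}$ (Theorem 1). A variable that does not move the frontier contributes zero to the sum, even if it affects the distribution of inefficiency.
2. Under continuity conditions, and for deterministic bandwidths, they have a nondegenerate limit distribution when bias and stochastic error are of the same order (Theorem 2 and Corollary 1). Degree zero gives the limit of the classical estimators at the bandwidth order that JPS exclude (Proposition 1).
3. Given the constant in Assumptions 1 and 2, all $r$ bandwidths can be chosen from the data at the cost of a power of $\log\log n$ (Theorem 3).
4. If that constant is large enough, neither the rate nor the cost of adaptation can be improved (Theorem 4).

For example, take one input, one output and a frontier twice continuously differentiable in two environmental variables. The rate improves from $n^{-1/4}$ to $n^{-1/3}$ for FDH, and from $n^{-2/7}$ to $n^{-2/5}$ for DEA.

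Section 1 recalls the model and the earlier work. Section 2 defines the estimators, and Section 3 gives their rates and limit distributions. Section 4 treats the choice of bandwidths, Section 5 the lower bounds, and Section 6 what remains open.

## 1 Conditional frontier model

### 1.1 The model

We observe $n$ independent copies $(X_i,Y_i,Z_i)$ of a vector of inputs, outputs and environmental variables $(X,Y,Z)\in R_+^p\times R_+^q\times R^r$. The conditional production set $\Psi_z$ is the closed support of $(X,Y)$ given $Z=z$. It is free disposable if increasing inputs or decreasing outputs, within $R_+^{p+q}$, never leads out of it.

Fix a unit $(x_0,y_0,z_0)$ whose inputs and outputs are all positive. By translating and rescaling $Z$, we take $z_0=0$ and impose our assumptions on $Q=[-1/2,1/2]^r$. Write
$$\theta(z)=\inf\{\theta>0\mid(\theta x_0,y_0)\in\Psi_z\}.$$
The target is the conditional input efficiency score $\theta_0=\theta(0)$.

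### 1.2 Nonparametric estimation

Let $D\subset Q$ be compact and convex with $0$ in its interior, for instance a ball for some norm. For a bandwidth vector $h$, put $h\zeta=(h_1\zeta_1,\dots,h_r\zeta_r)$ and $[h]=h_1\cdots h_r$. The conditional FDH estimator replaces $\Psi_0$ by the free disposal hull of $\{(X_i,Y_i)\mid Z_i\in hD\}$. The conditional DEA estimator uses the convex free disposal hull. We call these the *classical* estimators. Throughout, $\inf\emptyset=\infty$.

### 1.3 Statistical inference

The JPS theorems extend the unconditional limit theory of Park, Simar and Weiner (2000), Jeong (2004) and Jeong and Park (2006). Daraio, Simar and Wilson (2018) later studied averages of conditional scores. Bădin, Daraio and Simar (2019) balanced localization bias against stochastic error, which leads to the order $n^{-1/(\gamma+r)}$, and proposed a bootstrap bandwidth selector. Florens, Simar and Van Keilegom (2014) and Mastromarco, Simar and Van Keilegom (2025) avoid the window by first removing the influence of $Z$ from inputs and outputs. We assume no model for that influence beyond smoothness.

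Fitting a polynomial envelope by linear programming comes from boundary regression; see Hall, Park and Stern (1998), and Knight (2001) for Poisson limits of such programs. Jirak, Meister and Reiß (2014) handled arbitrary degree by optimizing an average of the polynomial. They proved adaptation for one covariate, including to an unknown tail exponent. Selk, Tillier and Marigliano (2022) obtained uniform rates for several covariates with one known smoothness index, and left the analysis of adaptive bandwidths open. Our Lemmas 2 and 3 follow the approach of these last two papers. Here, however, only $Z$ is localized, while inputs and outputs are handled by the shape constraints.

The last step of our selection rule is due to Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2011). Its usual analysis needs an estimator of a linear smooth of the target for every window, including windows that are much too wide in some directions. Envelopment estimators do not provide this. Lemma 4, which constructs such estimators, is the main new step in Section 4.

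## 2 Linear programming formulation

### 2.1 A common description of FDH and DEA

We transform $(X,Y)$ into a pair $(T,W)$ with $T\in R^d$.

*Case F.* Let $\gamma=p+q$ and $d=0$, so that all terms involving $T$ or $t$ are absent. Put $W=\max_l X^{(l)}/x_0^{(l)}$ if $Y\ge y_0$, and $W=\infty$ otherwise. Let $g(t,z)=\theta(z)$.

*Case D.* Let $d=p+q-1$ and $\gamma=1+d/2$. Following JPS, let the columns of $\Gamma$ be an orthonormal basis of $x_0^\perp$, and put
$$T=(\Gamma^\top X,\,Y-y_0),\qquad W=x_0^\top X/|x_0|^2 .$$
For $t=(t',t'')$, let $g(t,z)=\inf\{w\mid(\Gamma t'+wx_0,\,y_0+t'')\in\Psi_z\}$.

In both cases $W\ge g(T,Z)$ and $g(0,z)=\theta(z)$.

### 2.2 Polynomial FDH and DEA estimators

Fix $k\ge0$. Let $\Pi$ be the space of polynomials on $R^r$ of degree at most $k$ in each variable. Let $\mathcal L$ be the space of functions
$$\phi(t,\zeta)=a(\zeta)+m(\zeta)^\top t,\qquad a\in\Pi,\ m\in\Pi^d .$$
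A *weight* is a bounded function $\omega\ge0$ on $D$ with positive integral. For a window $z_1+hD$, consider the linear program
$$\text{maximize }\int_D\omega(\zeta)\phi(0,\zeta)\,d\zeta\ \text{ over }\phi\in\mathcal L,\quad\text{subject to }\phi(T_i,\zeta_i)\le W_i\ \text{ whenever }Z_i=z_1+h\zeta_i,\ \zeta_i\in D.\tag{1}$$
Let $V_h(\omega)$ be its value for $z_1=0$, and put $V_h(0)=0$.

Choose a bounded kernel $K$ on $D$ with $\int Ka=a(0)$ for all $a\in\Pi$. The Riesz representation theorem provides one in $\Pi$. With $K_\pm$ the positive and negative parts of $K$, define
$$\hat\theta_h=V_h(K_+)-V_h(K_-),\tag{2}$$
and set $\hat\theta_h=\infty$ if either value is infinite.

By duality, $V_h(\omega)$ is the minimum of $\sum\xi_iW_i$ over weights $\xi_i\ge0$ on the units in the window, subject to
$$\sum\xi_ia(\zeta_i)=\int\omega a,\qquad\sum\xi_ia(\zeta_i)T_i=0\qquad\text{for all }a\in\Pi.\tag{3}$$
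Thus the peers of a unit must be balanced in their environments.

For $k=0$ we take $K$ constant. Then (2) is the classical estimator in Case F, and in Case D it is the convex hull form of it used by JPS. For $k=1$ and $D=Q$ one may take $K=1$, so a single program suffices.

## 3 Statistical analysis of the polynomial FDH and DEA estimators

Fix $M\ge1$ and put $\rho=1/M$. An assumption marked F or D applies in that case only.

**Assumption 1** On $Q$, $Z$ has a density with $1/M\le f_Z\le M$. For $z\in Q$, $\Psi_z$ is free disposable and $\theta(z)\le M$.

**Assumption 2F** For $z\in Q$ and $0<e\le\rho$,
$$e^\gamma/M\le P(W-\theta(z)\le e\mid Z=z)\le Me^\gamma .$$

**Assumption 2D** For $z\in Q$, $\Psi_z$ is convex, and there is $b(z)\in R^d$ such that $G(t,z)=g(t,z)-\theta(z)-b(z)^\top t$ satisfies
$$|t|^2/M\le G(t,z)\le M|t|^2\qquad\text{for }|t|\le\rho.$$
The density of $(T,W)$ given $Z=z$ is at most $M$. It is at least $1/M$ on $\{|t|\le\rho,\ 0\le w-g(t,z)\le\rho\}$.

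Assumption 2F describes the usual FDH setting. If the frontier has nonzero partial derivatives, the event in question is approximately a simplex with edges of order $e$ in $R^{p+q}$.

Let $\beta_j(\eta)$ be the uniform distance from $g(t,\cdot)$ to the univariate polynomials of degree at most $k$ on a segment, maximized over $|t|\le\rho$ and over all segments in $Q$ parallel to axis $j$ and of length at most $\eta$. Put $\beta(h)=\sum_j\beta_j(h_j)$.

For $s=(s_1,\dots,s_r)$ with $s_j\in(0,k+1]\cup\{\infty\}$, let $\mathcal P(s,L)$ be the class of laws satisfying Assumptions 1 and 2 and $\beta_j(\eta)\le L\eta^{s_j}$ for all $j$ and $\eta$. Here $s_j=\infty$ means $\beta_j\equiv0$, as happens when the frontier does not depend on $z_j$. By Taylor's theorem, Hölder smoothness of order $s_j$ in $z_j$, uniformly in the other arguments, implies such a bound. Write $S=\sum_j1/s_j$.

In Sections 3 and 4, $c$ and $C$ are positive constants depending only on $p,q,r,k,M,D,K$ and the weight in use. For $Z\in Q$, put $E=W-\theta(Z)-b(Z)^\top T\ge0$. In Case D, convexity gives $G(t,z)\ge\min(|t|^2,\rho|t|)/M$ for all $t$. Hence
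$$|T|\le\sqrt{ME}+M^2E.\tag{4}$$
Consequently, for each constant $C$ there are $c,C'$ such that
$$C(\delta+\sqrt\delta\,|T|)\le C'\delta+E/2\qquad\text{for }0<\delta\le c.\tag{5}$$

### 3.1 Rate of convergence

**Lemma 1** *Under Assumptions 1 and 2, let $z_1+hQ\subset Q$, $0<\delta\le\rho^2$ and $\beta(h)\le\delta$. There are $a\in\Pi$ and $m\in\Pi^d$ such that, for all $\zeta\in D$,*
$$|a(\zeta)-\theta(z_1+h\zeta)|\le C\delta,\qquad|m(\zeta)-b(z_1+h\zeta)|\le C\sqrt\delta.\tag{6}$$

*Proof.* Let $I_j$ be Lagrange interpolation in $\zeta_j$ at $k+1$ fixed nodes of $[-1/2,1/2]$. It is bounded in the supremum norm on $Q$ and reproduces polynomials of degree $k$ in $\zeta_j$. For $f(\zeta)=g(t,z_1+h\zeta)$ with $|t|\le\rho$, therefore,
$$\|f-I_1\cdots I_rf\|_\infty\le\sum_j\|I_1\cdots I_{j-1}(f-I_jf)\|_\infty\le C\beta(h).$$
Taking $t=0$ gives $a$. If $t$ is $\sqrt\delta$ times the $l$-th unit vector, then $\{g(t,z)-g(0,z)\}/\sqrt\delta$ is within $M\sqrt\delta$ of $b_l(z)$. Approximating both terms gives $m_l$. ■

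On $\mathcal L$ we use the norm $\|\phi\|=\max|\phi|$, the maximum being over $[-1,1]^d\times D$.

**Lemma 2** *For each weight $\omega$ there are finitely many nonempty open subsets of $[-1,1]^d\times D$, called cells, with the following property. If $R>0$, $\phi\in\mathcal L$, $\int\omega\phi(0,\cdot)\ge-R$, and $\phi\le R$ at some point of every cell, then $\|\phi\|\le CR$.*

*Proof.* Let $J(\phi)=\max\{\max\phi,\,-\int\omega\phi(0,\cdot)\}$. If $J(\phi)\le0$, the polynomial $\phi(0,\cdot)$ vanishes on a set of positive measure, hence identically. Then $\phi$ is odd in $t$ and nonpositive, so $\phi=0$. By continuity, homogeneity and finite dimension, $J(\phi)\ge2c\|\phi\|$.

Intersect the interior of $[-1,1]^d\times D$ with the open cubes of a grid so fine that every $\phi\in\mathcal L$ oscillates by at most $c\|\phi\|$ on each piece. The nonempty pieces are the cells, and their closures cover the set. The hypotheses give $J(\phi)\le R+c\|\phi\|$, and the claim follows. ■

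**Lemma 3** *Under Assumptions 1 and 2, let $z_1+hQ\subset Q$, $0<\delta\le c$ and $\beta(h)\le\delta$. With probability at least $1-C\exp(-cn[h]\delta^\gamma)$, program (1) has a maximizer, and the coefficients of every maximizer satisfy (6).*

*Proof.* Take $a,m$ from Lemma 1. By (5), every observation in the window satisfies
$$|W_i-a(\zeta_i)-m(\zeta_i)^\top T_i-E_i|\le C'\delta+E_i/2 .$$
So $\phi^\circ=a+m^\top t-C'\delta$ is feasible, and $W_i-\phi^\circ(T_i,\zeta_i)\le2C'\delta+2E_i$.

By Assumptions 1 and 2, the probability that $(T_i/\sqrt\delta,\zeta_i)$ lies in a given cell and $E_i\le(1+dM)\delta$ is at least $c[h]\delta^\gamma$. With the stated probability, every cell receives such an observation.

On this event, let $\phi$ be feasible with objective at least that of $\phi^\circ$. Lemma 2 applies, with $R=C$, to $(\tau,\zeta)\mapsto(\phi-\phi^\circ)(\sqrt\delta\,\tau,\zeta)/\delta$. Hence these $\phi$ form a nonempty compact set, and all of them satisfy (6) with a larger constant. ■

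**Theorem 1** *Under Assumptions 1 and 2, let $h\in(0,1]^r$, $\lambda\ge1$ and $\delta=\beta(h)+\{\lambda/(n[h])\}^{1/\gamma}\le c$. Then*
$$P(|\hat\theta_h-\theta_0|>C\delta)\le C\exp(-\lambda).$$
*In particular, $h_j=n^{-1/\{s_j(\gamma+S)\}}$ gives $\hat\theta_h-\theta_0=O_P(n^{-1/(\gamma+S)})$ uniformly over $\mathcal P(s,L)$.*

*Proof.* Take $a$ from Lemma 1, and apply Lemma 3 with a large constant multiple of $\delta$. With the stated probability, $|V_h(K_\pm)-\int K_\pm a|\le C\delta$. Moreover $\int Ka=a(0)$ and $|a(0)-\theta_0|\le C\delta$. For the given bandwidths, $\delta\le(rL+\lambda^{1/\gamma})n^{-1/(\gamma+S)}$. ■

### 3.2 Limit distribution

For a limit distribution, the quantities bounded above have to converge.

**Assumption 3F** $f_Z(z)P(E\le e\mid Z=z)/e^\gamma\to\mu$ as $e\downarrow0$ and $z\to0$.

**Assumption 3D** For a symmetric matrix $H$, $G(t,z)=t^\top Ht+o(|t|^2)$ as $(t,z)\to0$. The joint density of $(T,W,Z)$ at $(t,g(t,z)+e,z)$ tends to $\mu$ as $e\downarrow0$ and $(t,z)\to0$.

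Assumptions 1 and 2 imply $\mu>0$ and $H\ge I/M$. The next condition replaces undersmoothing, which corresponds to $A=0$.

**Assumption 4** The bandwidths are deterministic, $\max_jh_j\to0$, and $\sigma=(n[h])^{-1/\gamma}\to0$. There are $a_n\in\Pi$ with $a_n(0)=\theta_0$, $m_n\in\Pi^d$, and a continuous function $A$ such that, uniformly on $D$,
$$A_n(\zeta)=\frac{\theta(h\zeta)-a_n(\zeta)}{\sigma}\to A(\zeta),\qquad B_n(\zeta)=\frac{b(h\zeta)-m_n(\zeta)}{\sqrt\sigma}\to0 .$$

Let $\{(\tau_i,\zeta_i,e_i)\}$ be a Poisson process on $R^d\times D\times[0,\infty)$ with intensity
$$d\nu=\mu\gamma e^{\gamma-1}\,d\zeta\,de\quad\text{(Case F)},\qquad d\nu=\mu\,1\{e\ge\tau^\top H\tau\}\,d\tau\,d\zeta\,de\quad\text{(Case D)}.$$
Define $\Xi_A=\Lambda(K_+)-\Lambda(K_-)$, where
$$\Lambda(\omega)=\sup\Big\{\int\omega\phi(0,\cdot)\ \Big|\ \phi\in\mathcal L,\ \phi(\tau_i,\zeta_i)\le e_i+A(\zeta_i)\text{ for all }i\Big\}.$$

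**Theorem 2** *Under Assumptions 1–4, $\Xi_A$ is almost surely finite and is not almost surely constant, and*
$$(n[h])^{1/\gamma}(\hat\theta_h-\theta_0)\to\Xi_A\quad\text{in distribution.}$$
*Moreover, $\Xi_0$ is distributed as $(\sqrt{\det H}/\mu)^{1/\gamma}\,\Xi^*$, where the law of $\Xi^*$ depends only on the case and on $p+q,k,D,K$. In Case F, read $\det H=1$.*

*Proof. Rescaling.* For the observations in the window, put $\tau_i=T_i/\sqrt\sigma$ and $e_i=E_i/\sigma$. Write the unknown function in (1) as $a_n+m_n^\top t+\sigma\phi(t/\sqrt\sigma,\zeta)$. The constraints become
$$\phi(\tau_i,\zeta_i)\le w_i:=e_i+A_n(\zeta_i)+B_n(\zeta_i)^\top\tau_i .$$
Let $\Lambda_n(\omega)$ be the supremum of $\int\omega\phi(0,\cdot)$ under these constraints. Since $\int Ka_n=\theta_0$, we have $(\hat\theta_h-\theta_0)/\sigma=\Lambda_n(K_+)-\Lambda_n(K_-)$ whenever both terms are finite.

*Truncation.* By (4), $|\tau_i|\le\sqrt{Me_i}+M^2\sqrt\sigma\,e_i$. For large $n$, therefore, $|w_i-e_i|\le e_i/2+R_0$ with $R_0=1+\max|A|$. In particular, the constant $-R_0$ is feasible.

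Let $\Omega_R$ be the event that every cell for $K_+$, and for $K_-$ if it is nonzero, contains some $(\tau_i,\zeta_i)$ with $e_i<R$. On $\Omega_R$, consider any $\phi$ that satisfies the constraints with $e_i<R$ and has objective at least that of $-R_0$. Lemma 2 gives $\|\phi\|\le R_1$, with $R_1$ nonrandom and independent of $n$. Hence there is a nonrandom $R_2>R$ such that, for large $n$ and $e_i>R_2$,
$$\phi(\tau_i,\zeta_i)\le R_1(1+|\tau_i|)\le R_1(1+\sqrt{Me_i})+e_i/4\le e_i/2-R_0\le w_i.$$
So on $\Omega_R$ the maximizers exist and have norm at most $R_1$, and deleting the points with $e_i>R_2$ does not change the value.

The same argument, with $\sigma=0$, applies to the Poisson program. There $P(\Omega_R)\to1$ as $R\to\infty$, because the intensity above each cell is infinite. Thus $\Xi_A$ is finite.

*Convergence.* On $\{\zeta\in D,\ e\le R_2\}$, $n$ times the law of a rescaled observation converges weakly to the restriction of $\nu$, which is finite. In Case F this holds because $nP(\zeta_1\in D',\,e_1\le e)\to\mu e^\gamma\,\mathrm{vol}(D')$ for Borel $D'\subset D$. In Case D, since $n[h]\sigma^{1+d/2}=1$, the measure has density
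$$\{\mu+o(1)\}\,1\{e\ge G(\sqrt\sigma\tau,h\zeta)/\sigma\}$$
and is supported in a fixed compact set.

The number of retained points is therefore binomial with a Poisson limit. Given that number, the points are i.i.d. with a weakly convergent law. By Skorokhod's representation we may assume that, almost surely, the number is eventually that of the Poisson points and the points converge.

Suppose the limit configuration lies in $\Omega_R$. Since the cells are open, so does the $n$-th configuration for large $n$. The maximizers of both truncated programs have norm at most $R_1$, so they share a Lipschitz constant on bounded sets. The right sides of the constraints converge. A maximizer of either program thus becomes feasible for the other after a constant $o(1)$ is subtracted. Hence $\Lambda_n(K_\pm)\to\Lambda(K_\pm)$ on this event. Letting $R\to\infty$ proves convergence in distribution.

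*Nondegeneracy.* Suppose $\Xi_A=\xi$ almost surely. Adding $1$ to every $e_i$ increases $\Xi_A$ by $\int K=1$. The shifted process is Poisson with intensity at most $\nu$. Its restriction to $\{e\le R_2\}$ therefore has a law absolutely continuous with respect to that of the original restriction. By truncation, the shifted value equals $\xi$ almost surely on $\Omega_R$, for every $R$. This is a contradiction.

*Scale.* Put $\kappa_0=(\mu/\sqrt{\det H})^{1/\gamma}$. The map $(\tau,e)\mapsto(\sqrt{\kappa_0}H^{1/2}\tau,\kappa_0e)$ produces the process with $\mu=1$ and $H=I$, and it multiplies $\Xi_0$ by $\kappa_0$. ■

**Corollary 1** *Let Assumptions 1–3 hold, and let $s\in\{1,\dots,k+1\}$. Suppose the derivatives of $g$ in $z$ up to order $s$ exist and are continuous in $(t,z)$ near the origin. Take $h_j=\alpha n^{-1/(s\gamma+r)}$ for all $j$, with $\alpha>0$. Then*
$$n^{1/(\gamma+r/s)}(\hat\theta_h-\theta_0)\to\alpha^{-r/\gamma}\,\Xi_A\quad\text{in distribution},$$
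*where $A$ is $\alpha^{s+r/\gamma}$ times the homogeneous term of degree $s$ in the Taylor expansion of $\theta$ at $0$. If $s\le k$, one may take $A=0$.*

*Proof.* We check Assumption 4. Since $h_1^s/\sigma=\alpha^{s+r/\gamma}$, we may take for $a_n$ the Taylor polynomial of $\theta(h\,\cdot)$ of total degree $s-1$. When $s\le k$ we may instead take total degree $s$, which gives $A=0$.

For the slope, fix $\epsilon>0$ and let $t$ be $\epsilon\sqrt\sigma$ times the $l$-th unit vector. The derivatives of order $s$ of $g(t,\cdot)-g(0,\cdot)$ tend to zero uniformly on $hD$. This difference is thus within $o(\sigma)$ of a polynomial of total degree $s-1$. Dividing by $\epsilon\sqrt\sigma$ shows that $b_l(h\,\cdot)$ is within $\{M\epsilon+o(1)\}\sqrt\sigma$ of $\Pi$ on $D$. As $\epsilon$ is arbitrary, the distance is $o(\sqrt\sigma)$. ■

For $s\le k$, then, the limit involves a single unknown scale factor. The case $k=0$ describes the classical estimators and shows that their rate cannot be raised by another choice of bandwidth.

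**Proposition 1** *Assume the conditions of Corollary 1 with $k=0$ and $s=1$. In Case D, assume also that the normal to $\Psi_0$ at $(\theta_0x_0,y_0)$ has no zero coordinate.*

*(i) The conclusion of Corollary 1 holds for the classical estimator, with $A(\zeta)=\alpha^{1+r/\gamma}\nabla\theta(0)^\top\zeta$. In Case F,*
$$P(\Xi_A>\xi)=\exp\Big\{-\mu\int_D(\xi-A(\zeta))_+^{p+q}\,d\zeta\Big\}.$$

*(ii) If $\nabla\theta(0)\ne0$, no deterministic sequence of bandwidths with $h_1=\dots=h_r$ makes the error of the classical estimator $o_P(n^{-1/(\gamma+r)})$.*

*Proof.* In Case F the classical estimator is $\hat\theta_h$, and $\Xi_A=\min_i\{e_i+A(\zeta_i)\}$. The formula is a Poisson void probability.

In Case D, (3) shows that the classical estimator is at most $\hat\theta_h$. By the proof of Theorem 2, the slope $\hat m$ of a maximizer is $m_n+O_P(\sqrt\sigma)$, which tends to $b(0)$. The inward normal to $\Psi_0$ has positive input coordinates and negative output coordinates. With probability tending to one, the same is true of the half-space $\{w\ge\hat\theta_h+\hat m^\top t\}$. That half-space is then convex and free disposable and contains the data in the window, so it contains their DEA hull. The two estimators then coincide, which proves (i).

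For (ii), take $\alpha=1$. With positive probability no point has $e_i\le1+\max|A|$, and then $\Xi_A\ge1$. Also, for some $\epsilon>0$, $A<-2\epsilon$ on an open subset of $D$. With positive probability there are $d+1$ points with $\zeta_i$ in that subset, $e_i<\epsilon$, and $0$ in the convex hull of their $\tau_i$. Then $\Xi_A<-\epsilon$.

The classical estimator is nonincreasing in the bandwidth. A smaller bandwidth therefore retains the positive error, and a larger one retains the negative error. ■

The formula in (i) reduces to the Weibull law of JPS when $\nabla\theta(0)=0$. Otherwise it puts mass on negative values.

## 4 Choice of the bandwidths

In this section $n\ge2$, $D=Q$ and $K(\zeta)=\prod_jK_1(\zeta_j)$, where $\int K_1a=a(0)$ for univariate polynomials $a$ of degree at most $k$. Let $\mathcal H$ be the set of $h\in\{1,\frac12,\frac14,\dots\}^r$ with $[h]\ge2^{-r}/n$. Write $\eta\vee\eta'$ for the coordinatewise maximum and $\mathrm{av}_\eta f=\int_Qf(\eta\zeta)\,d\zeta$.

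For a confidence parameter $\lambda\ge1$, put
$$\lambda_h=\lambda+(r+1)\log\{1+\log(1/[h])\},\qquad v_h=\{\lambda_h/(n[h])\}^{1/\gamma}.$$
At most $(j+1)^{r-1}$ bandwidths have $[h]=2^{-j}$, and $\lambda_h$ decreases in $[h]$. Hence
$$\sum_{h\in\mathcal H}\exp(-\lambda_h)\le C\exp(-\lambda),\qquad\frac{\lambda_h}{n[\eta]}\le\max(v_h,v_\eta)^\gamma\quad(h,\eta\in\mathcal H).\tag{7}$$

Split the sample into two halves. The rule uses two constants $\kappa,\kappa'$, and ties are broken in any fixed measurable way.

*Step 1.* For each $h\in\mathcal H$, partition $Q$ into boxes with side lengths $h_j$. On each box solve (1) with $\omega=1$, using the first half of the sample. Take $\phi=0$ if there is no maximizer. This gives a piecewise polynomial intercept $a_h(z)$ and slope $m_h(z)$ on $Q$. Clip $a_h$ to $[0,M]$.

*Step 2.* For $h,\eta\in\mathcal H$, let $N_{h,\eta}$ count the observations of the second half with $Z_i\in\eta Q$ and $W_i<a_h(Z_i)+m_h(Z_i)^\top T_i$. Put
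$$U_{h,\eta}=\Big(\frac{N_{h,\eta}+\lambda_h+\lambda_\eta}{n[\eta]}\Big)^{1/\gamma}.$$
Let $h(\eta)$ minimize $\kappa U_{h,\eta}-\mathrm{av}_\eta a_h$ over $h\in\mathcal H$, and set $\tilde\theta_\eta=\int K(\zeta)a_{h(\eta)}(\eta\zeta)\,d\zeta$.

*Step 3.* Let $\hat\eta$ minimize over $\mathcal H$
$$\Delta(\eta)=\max_{\eta'\in\mathcal H}\big(|\tilde\theta_{\eta\vee\eta'}-\tilde\theta_{\eta'}|-\kappa'v_{\eta'}\big)_++\kappa'v_\eta .$$
The estimator is $\tilde\theta=\tilde\theta_{\hat\eta}$.

Let $h^*$ minimize $\beta(h)+v_h$ over $\mathcal H$, and call the minimum $\delta_*$. We may assume it is finite. The bound in the next lemma contains no term $\beta(\eta)$, so it is useful even in windows where the frontier is far from polynomial.

**Lemma 4** *Under Assumptions 1 and 2, for a suitable constant $\kappa$, with probability at least $1-C\exp(-\lambda)$,*
$$\mathrm{av}_\eta|a_{h(\eta)}-\theta|\le C(\delta_*+v_\eta)\qquad\text{for all }\eta\in\mathcal H .$$

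*Proof.* Given the first half of the sample, let $\pi_h(z)$ be the probability that a new observation with $Z=z$ satisfies $W<a_h(z)+m_h(z)^\top T$. Call this event a violation.

*(a) Overestimation causes violations.* We claim that, whatever the slope,
$$\pi_h(z)\ge c\,(a_h(z)-\theta(z))_+^\gamma.\tag{8}$$
Let $\epsilon=a_h(z)-\theta(z)\in(0,M]$. In Case F, apply Assumption 2F with $e=\epsilon/(2M^2)$. In Case D, for small $c$, every $(t,w)$ with
$$|t|\le c\sqrt\epsilon,\qquad(m_h(z)-b(z))^\top t\ge0,\qquad0\le w-g(t,z)\le c\epsilon$$
is a violation. By Assumption 2D, this set has probability at least a constant times $\epsilon^{1+d/2}$.

*(b) The fit at $h^*$ is accurate on average in every window.* Put $\Phi=|a_{h^*}-\theta|^\gamma+\pi_{h^*}$. Fix $z$ and apply Lemma 3 to the box containing it. Clipping preserves (6). On the event of that lemma, a violation at $z$ implies $E<C(\delta+\sqrt\delta|T|)$. By (5) and (4), it then implies $E\le C\delta$ and $|T|\le C\sqrt\delta$. Assumption 2 gives $\pi_{h^*}(z)\le C\delta^\gamma$. Thus
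$$P\{\Phi(z)>C_2\delta^\gamma\}\le C\exp(-cn[h^*]\delta^\gamma)$$
for $\beta(h^*)<\delta\le c$ and a constant $C_2$. Since $\Phi\le M^\gamma+1$, enlarging $C_2$ extends this to all $\delta>\beta(h^*)$.

It follows that $\Phi'(z)=n[h^*]\{\Phi(z)/C_2-\beta(h^*)^\gamma\}_+$ satisfies $\mathbb E\exp\{c\Phi'(z)\}\le C$ for every $z$. By Jensen's inequality, $\mathrm{av}_\eta\Phi'$ satisfies the same bound. Markov's inequality and (7) show that, with probability at least $1-C\exp(-\lambda)$,
$$\mathrm{av}_\eta\Phi\le C\Big\{\beta(h^*)^\gamma+\frac{\lambda_\eta}{n[h^*]}\Big\}\le C(\delta_*+v_\eta)^\gamma\qquad\text{for all }\eta.\tag{9}$$

*(c) The counts.* Given the first half, $N_{h,\eta}$ is binomial. Its mean $\bar N$ lies between two constant multiples of $n[\eta]\,\mathrm{av}_\eta\pi_h$. With $\lambda'=\lambda_h+\lambda_\eta$, Bernstein's inequalities give
$$\bar N/2-\lambda'\le N_{h,\eta}\le2\bar N+2\lambda'$$
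except with probability $2\exp(-\lambda')$. By (7), these bounds hold for all pairs with probability at least $1-C\exp(-\lambda)$. The lower bound, (8) and Jensen's inequality give
$$\mathrm{av}_\eta(a_h-\theta)_+\le C_0U_{h,\eta}\qquad\text{for all }h,\eta,$$
for a constant $C_0$. The upper bound, (9) and (7) give $U_{h^*,\eta}\le C(\delta_*+v_\eta)$.

*(d) Conclusion.* Take $\kappa=2C_0$. From $|f|=2f_+-f$ and the definition of $h(\eta)$,
$$\mathrm{av}_\eta|a_{h(\eta)}-\theta|\le\kappa U_{h(\eta),\eta}-\mathrm{av}_\eta(a_{h(\eta)}-\theta)\le\kappa U_{h^*,\eta}+\mathrm{av}_\eta|a_{h^*}-\theta| .$$
By (c), (9) and Jensen's inequality, both terms are at most $C(\delta_*+v_\eta)$. ■

Write $\psi_n(s)=(n^{-1}\log\log n)^{1/(\gamma+S)}$.

**Theorem 3** *There are constants $\kappa,\kappa',C$, depending only on $p,q,r,k,M,K$, such that under Assumptions 1 and 2, with probability at least $1-C\exp(-\lambda)$,*
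$$|\tilde\theta-\theta_0|\le C\min_{h\in\mathcal H}\{\beta(h)+v_h\}.\tag{10}$$
*If $1\le\lambda\le\log\log n$, the right side is at most $C(1+L)\psi_n(s)$ on $\mathcal P(s,L)$, for every $s$ and $L$. If $\Psi_z$ is the same for all $z\in Q$, it is at most $C(\lambda/n)^{1/\gamma}$.*

*Proof.* For $\eta\in[0,1]^r$, let $\bar\theta(\eta)=\int K(\zeta)\theta(\eta\zeta)\,d\zeta$, so that $\bar\theta(0)=\theta_0$. On the event of Lemma 4,
$$|\tilde\theta_\eta-\bar\theta(\eta)|\le C_1(\delta_*+v_\eta)\qquad(\eta\in\mathcal H).$$

Moving one coordinate $\eta_j$ within $[0,h_j^*]$ changes $\bar\theta(\eta)$ by at most $C\beta_j(h_j^*)$. To see this, fix the other coordinates of $\zeta$ and replace $\theta$ by its best polynomial approximation on the segment $|z_j|\le h_j^*/2$. The integral of that polynomial against $K_1$ does not depend on $\eta_j$. Changing the coordinates one at a time, we get
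$$|\bar\theta(h^*\vee\eta')-\bar\theta(\eta')|\le C\beta(h^*)\qquad\text{for all }\eta'\in[0,1]^r.\tag{11}$$

Take $\kappa'=2C_1$. Since $v_{h^*\vee\eta'}\le v_{\eta'}$, we obtain $\Delta(h^*)\le C\delta_*$. By the definition of $\Delta$,
$$|\tilde\theta_{\hat\eta}-\tilde\theta_{h^*}|\le|\tilde\theta_{\hat\eta}-\tilde\theta_{\hat\eta\vee h^*}|+|\tilde\theta_{\hat\eta\vee h^*}-\tilde\theta_{h^*}|\le\Delta(h^*)+\Delta(\hat\eta)\le2\Delta(h^*).$$
Finally, (11) with $\eta'=0$ gives $|\tilde\theta_{h^*}-\theta_0|\le C\delta_*$. This proves (10).

On $\mathcal P(s,L)$, let $h_j$ be the largest power of $1/2$ not exceeding $\psi_n(s)^{1/s_j}$. Then $[h]\ge2^{-r}\psi_n(s)^S\ge2^{-r}/n$, so $h\in\mathcal H$. Also $\beta(h)\le rL\psi_n(s)$, and $\lambda_h\le C\log\log n$ gives $v_h\le C\psi_n(s)$. For the last assertion take $h=(1,\dots,1)$. ■

So, at any fixed confidence level, the rule recovers the unconditional FDH or DEA rate when the environment does not move the frontier. No preliminary test of separability is needed.

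## 5 Lower bounds

Part (i) of the next theorem is a two-point argument; for minimax bounds without environmental variables, see Korostelev, Simar and Tsybakov (1995). Part (ii) mixes alternatives over the smoothness, an idea used by Spokoiny (1996) in adaptive testing. Constants may now also depend on $x_0,y_0,s$ and $L$.

**Theorem 4** *There is $M_0$, depending only on $p,q,r,x_0,y_0$, such that the following holds in both cases for $M\ge M_0$. For each $s$ and $L>0$ there is $c>0$ such that, with infima over all estimators,*

*(i)* $\displaystyle\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P(s,L)}P\big(|\check\theta-\theta_0|\ge cn^{-1/(\gamma+S)}\big)\ge\tfrac14;$

*(ii) if $S>0$,* $\displaystyle\ \liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{1/2\le u\le1}\ \sup_{P\in\mathcal P(us,L)}P\big(|\check\theta-\theta_0|\ge c\,\psi_n(us)\big)\ge\tfrac12.$

*Proof. Construction.* Under $P_*$, let $Z$ be uniform on $Q$ and independent of $(X,Y)$. Let $(X,Y)$ have density proportional to $\exp(-|x|^2-|y|^2)$ on
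$$\Psi=\Big\{(x,y)\in R_+^{p+q}\ \Big|\ \frac1q\sum_l\big(y^{(l)}/y_0^{(l)}\big)^2\le\frac1p\sum_l\big(2x^{(l)}/x_0^{(l)}\big)^{1/2}\Big\}.$$
This set is convex and free disposable, and $\theta_0=1/2$.

In both cases we describe sets in the coordinates $(t,w)$ of Case D, so that $\Psi=\{w\ge g_*(t)\}$. By the implicit function theorem, $g_*$ is smooth with positive definite Hessian near $0$. Near $(x_0/2,y_0)$, the function $w-g_*(t)$ has positive partial derivatives in the inputs and negative ones in the outputs.

Let $\chi:R\to[0,1]$ be smooth and supported in $[-1/2,1/2]$, with $\chi(0)=1$. Put $\ell=\delta$ in Case F and $\ell=\sqrt\delta$ in Case D, so that $\delta\ell^{p+q-1}=\delta^\gamma$. For a small fixed $\epsilon>0$, define
$$g_\delta(t,z)=g_*(t)+\epsilon\delta\prod_l\chi(t_l/\ell)\prod_{j:\,s_j<\infty}\chi(z_j/\delta^{1/s_j}).$$
The set $\mathcal R=\{g_*(t)\le w<g_\delta(t,z)\}$ satisfies $P_*(\mathcal R)\le C\delta^{\gamma+S}$. Let $P_{\delta,s}$ be $P_*$ conditioned on the complement of $\mathcal R$. Its score is $\theta_0=1/2+\epsilon\delta$.

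We check that $P_{\delta,s}\in\mathcal P(s,L)$ for small $\delta$; the same checks apply to $P_*$.

- The first derivatives of the perturbation in $t$ are at most $C\epsilon$. So the partial derivatives of $w-g_\delta$ in $(x,y)$ keep their signs, and are bounded away from zero and infinity, on a fixed neighborhood containing the removed points. Free disposability is therefore preserved. Also $1/2\le f_Z\le2$.
- By the same derivative bounds, for small $e$ the set $\{(x,y)\in\Psi_z\mid x\le(\theta(z)+e)x_0,\ y\ge y_0\}$ lies between two simplices with edges proportional to $e$. This gives Assumption 2F.
- In Case D, the second derivatives of the perturbation in $t$ are at most $C\epsilon$. Convexity and the two quadratic bounds are preserved, which gives Assumption 2D.
- For $s_j<\infty$, Taylor's theorem gives $\beta_j(\eta)\le C\epsilon\delta\min\{1,(\eta/\delta^{1/s_j})^{k+1}\}\le C\epsilon\eta^{s_j}\le L\eta^{s_j}$. For $s_j=\infty$, $\beta_j=0$.

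For small $\epsilon$ and $\delta$, the bounds in the first three items do not depend on $s$, $k$ or $L$. They determine $M_0$.

*Part (i).* The law $P_{\delta,s}^n$ is $P_*^n$ conditioned on $\mathcal R$ containing no observation. Their total variation distance is thus at most $nP_*(\mathcal R)$. This is at most $1/2$ if $\delta$ is a small multiple of $n^{-1/(\gamma+S)}$. The two probabilities of an error of at least $\epsilon\delta/2$ then sum to at least $1/2$.

*Part (ii).* Let $\lambda=c_1\log\log n$ and $\delta_u=(\lambda/n)^{1/(\gamma+S/u)}$. Let $P_u=P_{\delta_u,us}$, with removed set $\mathcal R_u$. The checks above hold uniformly in $u\in[1/2,1]$.

Since $S>0$, the exponent in $\delta_u$ has derivative in $u$ bounded below by a positive constant. For $u\le u'$, bound $\mathcal R_u\cap\mathcal R_{u'}$ using the range of $z$ in $\mathcal R_u$ and the range of $(t,w)$ in $\mathcal R_{u'}$. For large $n$ this gives
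$$nP_*(\mathcal R_u\cap\mathcal R_{u'})\le C_3n\,\delta_{u'}^\gamma\,\delta_u^{S/u}=C_3\lambda(\delta_{u'}/\delta_u)^\gamma\le C_3\lambda\,n^{-c(u'-u)},$$
where $C_3$ does not depend on $c_1$. Choose $c_1\le1$ with $2C_3c_1\le1/4$.

The likelihood ratio $f_u=dP_u^n/dP_*^n$ is $\{1-P_*(\mathcal R_u)\}^{-n}$ if $\mathcal R_u$ contains no observation, and zero otherwise. Hence, for large $n$,
$$\mathbb E_*f_uf_{u'}=\Big[\frac{1-P_*(\mathcal R_u\cup\mathcal R_{u'})}{\{1-P_*(\mathcal R_u)\}\{1-P_*(\mathcal R_{u'})\}}\Big]^n\le\exp\{2nP_*(\mathcal R_u\cap\mathcal R_{u'})\}.$$
The right side is always at most $(\log n)^{1/4}$. It tends to one uniformly on $|u-u'|\ge(\log n)^{-1/2}$, and the remaining pairs have measure $O((\log n)^{-1/2})$.

So $\bar f=2\int_{1/2}^1f_u\,du$ has mean one and variance tending to zero under $P_*^n$. The mixture $\bar P$ with density $\bar f$ therefore approaches $P_*^n$ in total variation.

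Let $\mathcal E=\{|\check\theta-1/2|<\epsilon\delta_1/2\}$. Then $P_*^n(\mathcal E^c)+\bar P(\mathcal E)\ge1-o(1)$, uniformly over estimators. On $\mathcal E^c$, the error under $P_*$ is at least $\epsilon\delta_1/2$. On $\mathcal E$, the error under $P_u$ is at least $\epsilon\delta_u/2$, because $\delta_u\ge\delta_1$. Since $\delta_u\ge c_1^{1/\gamma}\psi_n(us)$, (ii) follows. ■

## 6 Concluding remarks

Under Assumptions 1 and 2, the $j$-th environmental variable adds $1/s_j$ to the effective dimension $\gamma$ of FDH or DEA. Balancing the environments of the peers, as in (3), achieves this rate. Under the conditions of Corollary 1 it also yields a limit distribution at that rate.

In Case F, the proofs of Theorems 1 and 3 use only $W\ge\theta(Z)$, the bounds on $\theta$ and $f_Z$, Assumption 2F and $\gamma\ge1$. They therefore also give anisotropic rates and adaptation in multivariate boundary regression with a known tail exponent $\gamma\ge1$ and a known $M$.

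Our results are pointwise and are stated in probability. For mean squared error, Jirak, Meister and Reiß (2014) show that adaptation costs a power of $\log n$ already in univariate boundary regression. We do not exploit smoothness in inputs and outputs beyond Assumption 2. The constants $\kappa$ and $\kappa'$ depend on $M$ and are not calibrated for small samples. Their calibration, and the limit distribution of $\tilde\theta$, remain open.
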